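# The Statistical Price of Not Tracking the Budget in Chance-Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Yi showed that chance-constrained MDPs (CCMDPs) can be learned at a near-minimax rate when every transition row has a bounded number $d_0$ of successors. Their upper bound is proportional to $d_0$, while their lower bound does not depend on it. We close this gap, up to logarithms, for policies that ignore the remaining safety budget or track it on a grid at least three times coarser than the certificate's.

Let $T=(1-\gamma)^{-1}$, let $\varepsilon$ be the reward accuracy, and let $\rho$ be the safety margin. For mixtures of time-dependent policies, the minimax sample complexity is $\widetilde\Theta(SA[T^3\varepsilon^{-2}+d_0T\rho^{-2}])$. For mixtures of stationary policies, a further term $d_0SAT^2/(\varepsilon\rho)$ is necessary and sufficient. For the worst fixed policy class, the bound of Lu and Yi is optimal in every polynomial factor. In particular, finding a safe stationary policy under one chance constraint can require $\Omega(S^2A)$ samples, even with a constant margin and randomization. Under an expected-cost constraint, a number of samples nearly linear in $S$ suffices.

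## 1 Introduction

Safe reinforcement learning usually limits an expected cumulative cost [14]. A chance constraint limits the probability of an expensive trajectory:
$$\mathbb P_\pi\Big(\sum\nolimits_{t\ge0}\gamma^tc(s_t,a_t)>d\Big)\le\delta .$$
It is natural to ask whether this requirement takes more data to meet.

Lu and Yi [1] gave evidence that it need not. Consider $S$ states, $A$ actions, effective horizon $T=(1-\gamma)^{-1}$, and at most $d_0$ successors per row. For any fixed class of deterministic policies that read the state, time and rounded budget, their algorithm finds a safe, near-optimal member with
$$\widetilde O\Big(d_0SA\Big[\frac{T^3}{\varepsilon^2}+\frac{T}{\rho^2}\Big]\Big)\tag{1}$$
samples. Their lower bound is the same expression without $d_0$. For dense kernels the two differ by a factor of $S$, and the earlier bound for stationary policies [2] is also quadratic in $S$. For expected-cost constraints, a similar quadratic factor [4] turned out to be removable [3].

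We show that for chance constraints the answer depends on what the policy may read. The experiments in [1] use stationary policies that read only the state. Such a policy must act identically on trajectories with different remaining budgets, and this has a statistical cost. Our contributions are the following.

**The support factor is necessary for safety.** We construct zero-reward instances with one constraint that have a safe deterministic stationary policy. Finding any safe policy takes $\widetilde\Omega(d_0SAT/\rho^2)$ samples, even if it may randomize, read the time, and read a coarse budget.

**The safety margin removes the support factor from the reward term.** Part of the margin can be exchanged for reward, and the gain covers the part of the estimation error that depends on $d_0$. For mixtures of time-dependent policies, this improves (1) by a factor of up to $d_0$ and meets the lower bound.

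**Stationarity has its own price.** A stationary policy cannot direct the margin to early time steps, where rewards are less discounted. This creates a term of order $1/(\varepsilon\rho)$, for which we prove matching bounds.

Under the mild size conditions of Theorem 2, the resulting rates are as follows.

| Policy class, with no budget or a coarse budget | Minimax samples divided by $SA$, up to logarithms |
|---|---|
| Worst fixed class allowed in [1] | $d_0T^3/\varepsilon^2+d_0T/\rho^2$ |
| Mixtures of stationary policies | $T^3/\varepsilon^2+d_0T^2/(\varepsilon\rho)+d_0T/\rho^2$ |
| Mixtures of time-dependent policies | $T^3/\varepsilon^2+d_0T/\rho^2$ |

Appendix A discusses earlier work and the sources of our techniques.

## 2 Chance-Constrained MDPs and Policy Classes

We use the model of [1]. The reward $r$ and costs $c_1,\dots,c_m$ map state-action pairs to $[0,1]$. They are known, as are the initial law $\mu$, thresholds $d_i$ and risk levels $\delta_i$. The kernel $P$ is unknown, has at most $d_0$ successors per row, and is accessed through a generative model. We write $J(\pi)$ for the discounted return and $q_i(\pi)$ for the probability that the $i$th discounted cost exceeds $d_i$.

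For $\varepsilon\in(0,1)$, we keep the discretization of [1]:
$$\eta=\min\{\varepsilon/8,\ 1/(128T)\},\qquad H=\lceil T\log(T/\eta)\rceil .$$
Let $q_i^{\rm rnd}(\pi)$ be the probability of the rounded violation event
$$\sum\nolimits_{h<H}\lceil\gamma^hc_i(s_h,a_h)/\eta\rceil>\lfloor(d_i-\eta)/\eta\rfloor .$$
Since $\gamma^HT\le\eta$, this event contains the true violation event, so $q_i\le q_i^{\rm rnd}$. Likewise, the $H$-step return $J_H$ satisfies $J_H\le J\le J_H+\eta$.

A *trajectory parameter* is a variable $g_h$ in a finite set, with a known initial value and known updates $g_{h+1}=G_h(g_h,s_h,a_h)$. We call it *coarse* in two cases:

- It is constant.
- It is the rounded remaining budget on a grid $\eta'\ge3\eta$. This budget loses $\lceil\gamma^hc_i(s_h,a_h)/\eta'\rceil$ units at each step $h<H$ and is floored at $-1$.

Write $x=(s,g)$. A *clocked* policy is a sequence of randomized rules $\pi_h(a\mid x)$. It is *stationary* if the rule does not depend on $h$. A *mixture* draws one of finitely many policies at time zero and follows it. Every function of policies is extended to mixtures by averaging.

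Let $\Pi_{\rm clk}$ and $\Pi_{\rm st}$ be the mixtures of clocked and of stationary policies. Let $\Pi_{\rm sd}$ be the deterministic maps from states to actions. For a class $\Pi$, set
$$V_\rho^\star(\Pi)=\sup\{J(\nu):\nu\in\Pi,\ q_i^{\rm rnd}(\nu)\le\delta_i-\rho\text{ for all }i\}.$$
We only consider instances on which this set is nonempty. A learner *succeeds for $\Pi$* if it returns $\widehat\nu\in\Pi$ with $q_i(\widehat\nu)\le\delta_i$ for all $i$ and $J(\widehat\nu)\ge V_\rho^\star(\Pi)-\varepsilon$.

## 3 Regret-Localized Evaluation

The upper bounds rest on two lemmas. The first ties the evaluation error of a policy to its unconstrained regret. The second uses the safety margin to cap that regret.

### 3.1 Regret-to-Go Table

Let $V_h^\pi(x)=\mathbb E[\sum_{t=h}^{H-1}\gamma^tr(s_t,a_t)\mid x_h=x]$. Let $V_h^*$ be its unconstrained maximum, attained by a clocked policy $\pi^*$. This maximum depends on $x$ only through $s$.

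**Definition 1 (Regret-to-go).** For a clocked policy $\pi$, let $W_h^\pi=V_h^*-V_h^\pi$ and $w(\pi)=\max_{h,x}W_h^\pi(x)\in[0,T]$.

Draw $n\ge2$ samples from every row and form the empirical kernel $\widehat P$. Let $\widehat V,\widehat w,\widehat J,\widehat q_i$ be the versions of $V,w,J_H,q_i^{\rm rnd}$ under $\widehat P$. For $\zeta\in(0,1)$, put
$$\kappa=\frac{(d_0-1)\log(n+1)+\log(2SA/\zeta)}n,\qquad \kappa_0=\frac{5\log(8SAH/\zeta)}n .$$

**Lemma 1 (Localized evaluation, proof in Appendix B).** Suppose $36\kappa_0H\le(\varepsilon/(16T))^2$. With probability at least $1-\zeta$, for all clocked $\pi$, all $i,h,x$, and all $\theta\in(0,1]$,
$$|\widehat q_i(\pi)-q_i^{\rm rnd}(\pi)|\le\sqrt{\kappa H/2},\tag{2}$$
$$|\widehat V_h^\pi(x)-V_h^\pi(x)|\le\frac{\varepsilon}{16}+\frac\theta2W_h^\pi(x)+\frac{18\kappa H}{\theta}\,w(\pi).\tag{3}$$

The support size enters (3) only through the term proportional to $w(\pi)$.

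### 3.2 Exchanging Margin for Reward

For $\rho\in(0,1)$, set $L_\rho=\lceil\log_2(4/\rho)\rceil$ and $\theta_\rho=\rho/(40(L_\rho+1))$.

**Lemma 2 (Policy repair, proof in Appendix C).** For every clocked policy $\pi$ there is a mixture $\nu$ of at most two clocked policies such that
$$q_i^{\rm rnd}(\nu)\le q_i^{\rm rnd}(\pi)+\rho/2\ \text{ for all }i,\qquad J_H(\nu)\ge J_H(\pi)+5\theta_\rho w(\nu).$$

Thus the repaired policy earns a surplus proportional to its own largest regret-to-go. The repair depends on time even when $\pi$ is stationary.

## 4 Model-Based Learning and Its Limits

We now give the algorithm, followed by the upper and lower bounds.

### 4.1 Penalized Empirical Planning

**Algorithm 1** takes a class $\Pi$ and a sample size $n$.

1. Draw $n$ successors from every row and form $\widehat P$.
2. Set $\Phi=\widehat J-2\theta_\rho\widehat w$ if $\Pi=\Pi_{\rm clk}$. Otherwise set $\Phi=\widehat J$.
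3. Return a maximizer of $\Phi(\nu)$ over $\nu\in\Pi$ subject to $\widehat q_i(\nu)\le\delta_i-\rho/4$ for all $i$. Report failure if there is no feasible $\nu$.

For the classes below, the first $H$ decision rules range over a compact set on which $\Phi$ and $\widehat q_i$ are continuous. By Carathéodory's theorem, the maximum is attained by a mixture of at most $m+2$ policies. As in [1], we count samples and treat planning as an oracle.

### 4.2 Sample Complexity Guarantees

The proofs are in Appendices D and E. The notation $\widetilde O$ hides logarithms of $S,A,T,1/\varepsilon,1/\rho,1/\zeta$.

**Theorem 1 (Upper bounds).** Fix any trajectory parameter, any number of constraints, and $\varepsilon,\rho,\zeta\in(0,1)$. Algorithm 1 succeeds with probability at least $1-\zeta$ using $D$ samples, where:

**(a)** For $\Pi=\Pi_{\rm clk}$,
$$D=\widetilde O\Big(SA\Big[\frac{T^3}{\varepsilon^2}+\frac{d_0T}{\rho^2}\Big]\Big).$$

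**(b)** For $\Pi=\Pi_{\rm st}$, and also for the mixtures of any finite set of clocked policies containing $\Pi_{\rm sd}$,
$$D=\widetilde O\Big(SA\Big[\frac{T^3}{\varepsilon^2}+\frac{d_0T^2}{\varepsilon\rho}+\frac{d_0T}{\rho^2}\Big]\Big).$$

**Theorem 2 (Lower bounds).** There are universal $C,c>0$ with the following property. Let the trajectory parameter be coarse, and let
$$A\ge2,\quad 4\le d_0\le S,\quad \varepsilon\in(0,1),\quad \rho\in(0,c],\quad T\ge C\log S,\quad S\ge C\log^2(T/\varepsilon).$$
Put $\Lambda_0=\log d_0\cdot\log(1/\rho)$. Suppose an adaptive, randomized learner uses at most $D$ samples and succeeds for $\Pi$ with probability at least $2/3$ on every one-constraint instance.

**(a)** If $\Pi_{\rm sd}\subseteq\Pi\subseteq\Pi_{\rm clk}$, then
$$D\ge cSA\Big[\frac{T^3}{\varepsilon^2}+\frac{d_0T}{\Lambda_0\rho^2}\Big].$$
The second term is already required on instances with zero reward.

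**(b)** If $\Pi_{\rm sd}\subseteq\Pi\subseteq\Pi_{\rm st}$, then in addition
$$D\ge cSA\,\frac{d_0T^2}{\Lambda_0\varepsilon\rho}.$$

**(c)** There is a finite deterministic class $\Pi=\Pi_{\mathcal O}$, of the kind allowed in [1, Assumption 1], for which
$$D\ge\frac{c\,d_0SA}{\Lambda_0}\Big[\frac{T^3}{\varepsilon^2}+\frac T{\rho^2}\Big].$$

**Comparison to prior CCMDP learning.** Part (c) shows that (1), at its stated generality, can be improved only by logarithms. Part (a) with $d_0=S$ and $\rho=c$ gives $D=\Omega(S^2A)$, so the quadratic state dependence in [2] is necessary. The three rates in the introduction are polynomially separated. At $\varepsilon=T\rho/\sqrt{d_0}$, they are $SAT\rho^{-2}$ times $d_0^2$, $d_0^{3/2}$ and $d_0$. A generative model can simulate rollouts, so the lower bounds also apply to any global model-free guarantee for these classes.

**Comparison with CMDPs.** For one expected-cost constraint and an arbitrary kernel, $\widetilde O(SAT^3/\varepsilon^2)$ samples give a mixture of stationary policies that is $\varepsilon$-optimal and violates the constraint by at most $\varepsilon$ [3]. Tightening the threshold turns this into a guarantee against a comparator with a margin. Over the same class $\Pi_{\rm st}$, a chance constraint therefore raises the state dependence from linear to quadratic.

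**Comparison with full budget tracking.** The coarseness condition cannot be dropped. Suppose $m=1$, $\gamma\ge1/2$, and policies read both the time and the budget on the grid $\eta$. On the space of states, budgets and times, $\gamma^Hq^{\rm rnd}$ is an expected discounted cost. Applying [3] there with accuracy $\min\{\varepsilon,\gamma^H\rho\}$ takes $\widetilde O(SA\cdot{\rm poly}(T,1/\varepsilon,1/\rho))$ samples for every $d_0$. Tripling the policy's grid width thus changes the state dependence from linear to quadratic.

## 5 Conclusion

For policies that do not track the budget accurately, the factor $d_0$ in the bound of Lu and Yi is necessary in the safety term. In the reward term it is necessary for the worst fixed class, shrinks to a cross term for stationary mixtures, and disappears for clocked mixtures.

**Limitations and Future Directions.** The bounds match only up to logarithms, and the lower bounds need a horizon at least logarithmic in $S$. We make no claim that Algorithm 1 is computationally efficient. Theorem 2 covers unmixed classes such as $\Pi_{\rm sd}$, but Theorem 1 uses mixing. We therefore do not determine their exact rate when $\varepsilon\ll T\rho$. Parts (a) and (b) of Theorem 2 do not cover policies that read the full-resolution budget.

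## Roadmap for the appendix

- Appendix A reviews related work.
- Appendices B and C prove the evaluation and repair lemmas.
- Appendix D proves the upper bounds.
- Appendix E proves the lower bounds, including the testing results they use.

## A Related Work

**Chance-constrained and constrained MDPs.** The closest work is [1], from which we take the model, the rounding, the comparator and the KL argument behind (2). Its lower bound also hides one good row among many, but uses only two successors per row. The bound of [2] for stationary deterministic policies is $\widetilde O(S^2AT^4(\varepsilon^{-2}+\rho^{-2}))$. We know of no earlier lower bound for one chance constraint that grows with the support size, and of no earlier appearance of the cross term.

**Quadratic lower bounds and restricted classes.** Reward-free exploration requires a number of episodes quadratic in $S$ because the learner must serve every reward function [12]. Here there is one known constraint. Agnostic RL studies fixed policy classes in the worst case over MDPs [13], whereas we ask for the dependence on the tabular parameters.

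**Distribution testing.** Distinguishing two comparable distances from the uniform law on $k$ points takes nearly $k$ samples [8, 9, 10]. Lemma 4 is a version of this known fact with the extra structure our reduction needs. We include a proof, following the moment-matching and Poissonization method of [11]. The slowly leaking rows come from [5], and routing through a tree appears in [3, 12]. The choice between a sure payment and a gamble recalls timid and bold play [15].

**Variance-aware analysis.** Lemma 1 combines the total-variance argument of [5] with the device of paying the support size only on a difference from $V^*$, as in [6]. The new ingredient in the upper bounds is the exchange of safety margin for reward, especially Lemma 2.

## B Proof of Lemma 1

For a function $F_{h+1}$ of $x$, write $PF_{h+1}(x,a)=\sum_{s'}P(s'\mid s,a)F_{h+1}(s',G_h(g,s,a))$. Define $\widehat PF_{h+1}$ and the variance $\widehat{\rm Var}\,F_{h+1}$ under $\widehat P$ in the same way.

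**Step 1: Fix the good event.** By the method of types [1, Lemma 3], with probability at least $1-\zeta/2$ every row satisfies ${\rm KL}(\widehat P_{s,a}\|P_{s,a})\le\kappa$. The chain rule then bounds the divergence between the $H$-step trajectory laws of any policy by $\kappa H$. Pinsker's inequality gives (2).

Consider one row, with laws $p,\widehat p$, and a function $f$ with values in $[0,w]$. Put $f_0=f-\widehat pf$. Then
$$(p-\widehat p)f=\sum(\sqrt p-\sqrt{\widehat p})^2f_0+2\sum\sqrt{\widehat p}\,(\sqrt p-\sqrt{\widehat p})f_0 .$$
Since $\sum(\sqrt p-\sqrt{\widehat p})^2\le{\rm KL}(\widehat p\|p)$, Cauchy–Schwarz yields, for all such $f$,
$$|(\widehat p-p)f|\le\kappa w+2\sqrt{\kappa\,\widehat{\rm Var}f}.\tag{4}$$

For a fixed $f$ with values in $[0,1]$, the empirical Bernstein inequality [7, Theorem 4] bounds each one-sided deviation, with probability at least $1-\zeta'$, by
$$\sqrt{\frac{2\,\widehat{\rm Var}f\,\log(2/\zeta')}{n-1}}+\frac{7\log(2/\zeta')}{3(n-1)}.$$
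Take $\zeta'=\zeta/(4SAH)$. With probability at least $1-\zeta/2$, inequality (4) then holds for every row and every $f=V_{h+1}^*$, with $(\kappa_0,T)$ in place of $(\kappa,w)$.

**Step 2: Sum the errors along a trajectory.** Let $\widehat{\mathbb E}$ denote expectation under $\widehat P$ and $\pi$, starting from $x_h=x$. Sums run over $t=h,\dots,H-1$.

**Lemma 3 (Perturbing a supermartingale).** Let $F_0,\dots,F_H$ take values in $[0,w]$, with $F_H=0$ and $F_t(x)\ge\mathbb E_{a\sim\pi_t(\cdot\mid x)}PF_{t+1}(x,a)$. Suppose that everywhere
$$|(\widehat P-P)F_{t+1}|\le\kappa'w+2\sqrt{\kappa'\,\widehat{\rm Var}F_{t+1}}.$$
Then, for all $\theta\in(0,1]$,
$$X:=\widehat{\mathbb E}\sum_t|(\widehat P-P)F_{t+1}(x_t,a_t)|\le\frac\theta2F_h(x)+\frac{18\kappa'Hw}\theta .$$

Telescoping the Bellman equations gives
$$\widehat V_h^\pi(x)-V_h^\pi(x)=\widehat{\mathbb E}\sum_t(\widehat P-P)(V_{t+1}^*-W_{t+1}^\pi)(x_t,a_t).$$
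Because $V_t^*\ge\gamma^tr+PV_{t+1}^*$ for every action, both $V^*$ and $W^\pi$ satisfy the supermartingale condition.

Apply Lemma 3 to $V^*$ with $\kappa'=\kappa_0$, $w=T$ and $\theta=\varepsilon/(16T)$. Its contribution is at most $\varepsilon/16$. Applying it to $W^\pi$ with $\kappa'=\kappa$ and $w=w(\pi)$ gives the other two terms of (3). ∎

### B.1 Proof of Lemma 3

Let $\Delta_t(x)=F_t(x)-\mathbb E_aPF_{t+1}(x,a)\ge0$. Telescoping gives $\widehat{\mathbb E}\sum_t\Delta_t(x_t)\le F_h(x)+X$. Using $F_H=0$ and $y^2-z^2\le2y(y-z)$, we obtain
$$\begin{aligned}
\widehat{\mathbb E}\sum_t\widehat{\rm Var}F_{t+1}
&\le\widehat{\mathbb E}\sum_t\big[F_t(x_t)^2-(\widehat PF_{t+1})^2\big]\\
&\le\widehat{\mathbb E}\sum_t2F_t(x_t)\big[\Delta_t(x_t)+(P-\widehat P)F_{t+1}\big]\le2w\,(F_h(x)+2X).
\end{aligned}$$
Put $B=\kappa'Hw$. By Cauchy–Schwarz and the AM–GM inequality,
$$X\le B+2\sqrt{2B(F_h(x)+2X)}\le\frac{9B}\theta+\frac\theta4F_h(x)+\frac X2 .$$
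Rearranging proves the claim. ∎

## C Proof of Lemma 2

We switch to an optimal action wherever the regret-to-go would exceed a threshold, and then choose the threshold.

**Step 1: Cap the regret.** Let $\Delta_h=W_h^\pi-\mathbb E_{a\sim\pi_h}PW_{h+1}^\pi\ge0$ be the one-step regret of $\pi$. For $v\ge0$, define backward
$$U_H^v=0,\qquad C_h^v=\Delta_h+\mathbb E_{a\sim\pi_h}PU_{h+1}^v,\qquad U_h^v=\min\{v,C_h^v\}.$$
Call $(h,x)$ *$v$-bad* if $C_h^v(x)>v$. Let $\pi^v$ follow $\pi^*$ at $v$-bad pairs and $\pi$ elsewhere.

Backward induction gives $W_h^{\pi^v}\le U_h^v$. At a bad pair the one-step regret is zero, and the continuation is at most $v$. At any other pair the regret-to-go is at most $C_h^v$. Hence $w(\pi^v)\le v$.

Let $p(v)$ be the probability that $\pi$ meets a $v$-bad pair. Coupling the two policies until then shows
$$q_i^{\rm rnd}(\pi^v)\le q_i^{\rm rnd}(\pi)+p(v).\tag{5}$$

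**Step 2: Bound the gain.** The recursion for $U^v$ solves an optimal stopping problem:
$$\mathbb E_\mu U_0^v=\min_{\sigma\le H}\ \mathbb E_{P,\pi}\Big[\sum_{h<\sigma}\Delta_h(x_h)+v\,\mathbb I\{\sigma<H\}\Big].$$
The first $v$-bad time, or $H$ if there is none, is optimal. Taking $\sigma=H$ gives $\mathbb E_\mu U_0^v\le\mathbb E_\mu W_0^\pi$.

For $v'\le v$, use the optimal stopping time for $v$ in the problem for $v'$. This gives $\mathbb E_\mu U_0^{v'}\le\mathbb E_\mu U_0^v-(v-v')p(v)$. Therefore
$$J_H(\pi^{v'})-J_H(\pi)\ge(v-v')\,p(v)\ge0.\tag{6}$$

**Step 3: Choose two thresholds.** We have $p(T)=0$, since $C_h^v\le W_h^\pi\le T$. Let $\bar v=\inf\{v\ge0:p(v)\le\rho/4\}$. There are finitely many pairs and each $C_h^v(x)$ is continuous in $v$. Thus every $\bar v$-bad pair stays bad for $v$ near $\bar v$, and $p(\bar v)\le\rho/4$. If $\bar v=0$, take $\nu=\pi^0$.

Otherwise let $v_j=j\bar v/(L_\rho+1)$ for $0\le j\le L_\rho$. All the numbers $p(v_j)$ lie in $(\rho/4,1]$, and $2^{-L_\rho}\le\rho/4$. So some $j<L_\rho$ has $p(v_{j+1})\ge p(v_j)/2$.

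Let $\nu$ choose $\pi^{v_j}$ with probability $\rho/(4p(v_j))$, and $\pi^{\bar v}$ otherwise. By (5), each rounded risk rises by at most $\rho/2$. Also $w(\nu)\le\bar v$, and (6) gives
$$J_H(\nu)-J_H(\pi)\ge\frac{\rho}{4p(v_j)}\cdot\frac{\bar v\,p(v_{j+1})}{L_\rho+1}\ge\frac{\rho\bar v}{8(L_\rho+1)}=5\theta_\rho\bar v .\qquad∎$$

## D Proof of Theorem 1

**Step 1: Choose the sample size and check safety.** Take $n$ so that
$$36\kappa_0H\le(\varepsilon/(16T))^2,\qquad 36\kappa H\le\theta_\rho^2 .$$
For part (b), also require $576\kappa HT\le\varepsilon\rho$. Since $H=\widetilde O(T)$, these conditions give the stated values of $D=SAn$.

Work on the event of Lemma 1. By (2), $|\widehat q_i-q_i^{\rm rnd}|\le\rho/4$ for every mixture. So any output is safe, and any $\nu\in\Pi$ with $q_i^{\rm rnd}(\nu)\le\delta_i-\rho/2$ for all $i$ is feasible for the algorithm.

Fix $\nu^\circ\in\Pi$ with rounded margin $\rho$. It remains to show $J(\widehat\nu)\ge J(\nu^\circ)-\varepsilon$.

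**Step 2: Prove part (a).** Write $e=\varepsilon/16$ and $\theta=\theta_\rho\le1/2$. By (3), every clocked $\pi$ satisfies
$$|\widehat V_h^\pi-V_h^\pi|\le e+\theta w(\pi).$$
Applied to $\pi^*$, this gives $\widehat V_h^*\ge V_h^*-e$. Hence $w\le\widehat w+2e+\theta w$, and so $w\le2\widehat w+4e$.

In particular, the unconstrained optimal policy of the empirical model has $w\le4e$. This implies $\widehat V_h^*\le V_h^*+3e$, and hence $\widehat w\le2w+4e$ for every policy. Substituting both comparisons into $\Phi=\widehat J-2\theta\widehat w$ gives
$$J_H-5\theta w-5e\le\Phi\le J_H+3e .$$
By averaging, the same holds for mixtures.

Apply Lemma 2 to each component of $\nu^\circ$. The resulting mixture $\nu'$ is feasible for the algorithm, so
$$J(\widehat\nu)\ge\Phi(\widehat\nu)-3e\ge\Phi(\nu')-3e\ge J_H(\nu')-5\theta w(\nu')-8e\ge J(\nu^\circ)-\eta-8e .$$
Finally, $\eta+8e<\varepsilon$.

**Step 3: Prove part (b).** Let $R(\nu)=\mathbb E_\mu V_0^*-J_H(\nu)\ge0$. Inequality (3) with $\theta=\rho/4$ and $w\le T$ gives
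$$|\widehat J-J_H|\le\varepsilon/4+\rho R/8.$$
Let $\pi^\infty\in\Pi_{\rm sd}$ maximize the unconstrained discounted return, so that $R(\pi^\infty)\le\eta$. The mixture $\nu'=(1-\rho/2)\nu^\circ+(\rho/2)\pi^\infty$ belongs to $\Pi$ and is feasible for the algorithm. From $\widehat J(\widehat\nu)\ge\widehat J(\nu')$ we get
$$(1-\rho/8)R(\widehat\nu)\le(1+\rho/8)R(\nu')+\varepsilon/2\le(1-\rho/8)R(\nu^\circ)+\eta+\varepsilon/2 .$$
Thus $R(\widehat\nu)\le R(\nu^\circ)+5\varepsilon/7$. Passing from $J_H$ to $J$ costs at most another $\varepsilon/8$. ∎

## E Proof of Theorem 2

We build one search problem and attach different rewards and costs to it. In each case, a successful output will locate a planted row. Constants denoted $c$ may change from line to line.

**Step 1: Build the search problem.** Let $u$ be the uniform law on $[k]$.

**Lemma 4 (Indistinguishable priors).** There are universal $c_1>0$ and $k_0$ as follows. Let $k=2$ or let $k\ge k_0$ be even, and let $\omega\in(0,c_1]$. Then there are $\alpha\ge0$ and priors $\mathsf Q_0,\mathsf Q_1$ over laws $p$ on $[k]$ such that:

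1. Under $\mathsf Q_0$, always ${\rm TV}(p,u)\le\alpha$.
2. Under $\mathsf Q_1$, always ${\rm TV}(p,u)\le200\omega$, and some set $Y$ of size $k/2$ has $p(Y)\ge\frac12+\alpha+\omega$.
3. For $n\le c_1k/(\omega^2\log k)$, the laws of $n$ samples from $p\sim\mathsf Q_0$ and from $p\sim\mathsf Q_1$ are within total variation $1/10$.

For $k=2$, we may take $\alpha=0$ and point masses at $u$ and $(\frac12+\omega,\frac12-\omega)$.

Let $k$ be the largest even integer at most $\min\{d_0-2,S/8\}$. If it is below $k_0$, replace it by $2$. Then $k/\log k\ge cd_0/\log d_0$.

Take a complete binary tree of depth $\ell=\lfloor\log_2(S/8)\rfloor$. At internal nodes, action 1 moves left and all other actions move right. The leaf-action pairs are the *unknown rows*, and there are $N=2^\ell A\ge SA/16$ of them. Choose a row $i^*$ uniformly. Independently draw $p_{i^*}\sim\mathsf Q_1$ and $p_i\sim\mathsf Q_0$ for $i\ne i^*$.

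Add decision states $y_1,\dots,y_k$, a state $f$, and an absorbing state $z$. For parameters $\chi\in(0,1/2]$ and $\lambda\in(0,1]$, put $\beta=\min\{1,8\log(1/\chi)/T\}$. Row $i$ has three kinds of outcome:

- It stays at its leaf with probability $1-\beta$.
- It moves to $z$ with probability $\beta(1-\lambda)$.
- It moves to $y_j$ with probability $\beta\lambda p_i(j)$.

Everything else in each family is fixed and known. Unspecified rewards and costs are zero, and unused states are absorbing. Each family fits in $S$ states and has at most $k+2\le d_0$ successors per row.

Starting from the root, let $I$ be the row through which the process leaves the tree, and let $\tau$ be its arrival time outside. Under every policy, $\tau-\ell$ is geometric with parameter $\beta$. It exceeds $\lceil T/8\rceil$ with probability at most $\chi$. Since $T\ge C\log S$ and $\gamma^t\ge1-t/T$,
$$\mathbb P(\gamma^{\tau+1}>1/2)\ge1-\chi,\qquad \bar\gamma:=\mathbb E\gamma^{\tau+1}\ge1/4.\tag{7}$$

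For a mixture $\nu$, the law of $I$ does not depend on the $p_i$. So the learner can compute the list $\mathcal L(\nu)=\{i:\mathbb P_\nu(I=i)\ge1/400\}$, which has at most 400 entries.

**Lemma 5 (Planted-row search).** Let $N\ge4000$. Suppose a procedure makes at most $D$ queries and lists at most 400 rows, including $i^*$ with probability at least $2/3$. Then
$$D\ge\frac{c\,SA\,k\,T}{\lambda\,\omega^2\log k\,\log(1/\chi)}.\tag{8}$$

In each family below, the coarse parameter has a single possible value on arrival at a decision state. Given the mixture component and the arrival time, let $\phi_j$ be the probability of action 1 at $y_j$. Define, for trajectories starting at the root,
$$Z(\nu)=\mathbb E\langle p_I-u,\phi\rangle .$$
Let $\pi^\circ\in\Pi_{\rm sd}$ steer to row $i^*$, play action 1 on the set $Y$ for $p_{i^*}$, and play action 2 at the other decision states. Since $|\langle p-u,\phi\rangle|\le{\rm TV}(p,u)$, Lemma 4 gives
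$$|Z(\nu)|\le200\omega,\qquad Z(\pi^\circ)\ge\alpha+\omega,\qquad i^*\notin\mathcal L(\nu)\ \Rightarrow\ Z(\nu)\le\alpha+\omega/2.\tag{9}$$
For large $C$ and small $c$, the theorem's hypotheses ensure $N\ge4000$, and $\omega\le c_1$ and $\delta\in(0,1)$ in every step below.

**Step 2: Prove the safety term.** Take $\lambda=1$, $\chi=\rho$, $\omega=20\rho$, and zero rewards. Add a deterministic reference path $o_0\to\dots\to o_\ell$. From $o_\ell$, move to a uniform $y_j$ with probability $\beta$, and otherwise stay. Start at the root or at $o_0$, each with probability $1/2$.

Set the threshold $d=4\eta$, so the rounded budget is three units. The costs and remaining transitions are:

- The root costs $\eta$, and $o_0$ costs $3\eta$.
- At $y_j$, action 1 costs $2\eta$ and moves to $z$.
- At $y_j$, any other action is free and moves to $f$ or $z$ with equal probability.
- State $f$ costs 1 and moves to $z$.

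Consider the following conditional violation probabilities.

| | Action 1 | Other actions |
|---|---|---|
| Tree | $0$ | $1/2$ |
| Reference path | $1$ | $1/2$ |

They are upper bounds for the rounded event at every arrival time, because the trajectories counted as safe are charged at most three units. They are exact for the true event when $\gamma^{\tau+1}>1/2$. In that case $3\eta+2\eta\gamma^\tau>d$, and a visit to $f$ costs more than $1/2>d$.

On a grid $\eta'\ge3\eta$, both initial costs are charged one unit. The arrival time also has the same law on both branches, independently of the mixture component. Thus $\phi$ has the same law on both branches, and the table averages to
$$\tfrac14\,\mathbb E[1-\langle p_I,\phi\rangle]+\tfrac14\,\mathbb E[1+\langle u,\phi\rangle]=\tfrac12-\tfrac14Z(\nu).$$
Together with (7), this gives, for every $\nu\in\Pi_{\rm clk}$,
$$\tfrac12-\tfrac14Z(\nu)-\rho\le q(\nu)\le q^{\rm rnd}(\nu)\le\tfrac12-\tfrac14Z(\nu).$$

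Set $\delta=\frac12-\frac14(\alpha+\omega)+\rho$. Then $\pi^\circ$ has rounded margin $\rho$. Every safe $\nu$ has $Z(\nu)\ge\alpha+\omega-8\rho>\alpha+\omega/2$, so $i^*\in\mathcal L(\nu)$ by (9). Now (8) yields
$$D\ge c\,d_0SAT/(\Lambda_0\rho^2).$$

**Step 3: Prove the reward terms in (a) and (c).** Take $\lambda=1$, $\chi=1/2$ and $\omega=20\varepsilon/T$. Start at the root, and make $f$ absorbing with reward 1. Use zero costs, $d=1$ and $\delta=1/2$, so every policy has rounded margin $\rho$.

For (a), use $k=2$. Send $y_1$ to $f$ and $y_2$ to $z$ under every action. Then
$$J(\nu)=T\,\mathbb E\big[\gamma^{\tau+1}\big(\tfrac12+\omega\,\mathbb I\{I=i^*\}\big)\big].$$
If $i^*\notin\mathcal L(\nu)$, the loss against $\pi^\circ$ is at least $T\omega(\frac14-\frac1{400})>\varepsilon$. So (8) gives $D\ge cSAT^3/\varepsilon^2$. Averaging this with Step 2 proves (a).

For (c), use the original $k$. At each $y_j$, action 1 leads to $f$ and all other actions lead to $z$. Consider the maps in $\Pi_{\rm sd}$ that play action 1 at exactly $k/2$ decision states. Each has $J=T\bar\gamma(\frac12+Z)$.

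Let $\Pi_{\mathcal O}$ consist of these maps, followed by action 2 from time $H$ on. This is a fixed continuation, as [1] requires, and it changes each return by at most $\eta$. If the map underlying the output has $i^*\notin\mathcal L$, then by (9) the output loses at least $T\omega/8-2\eta>\varepsilon$. Hence
$$D\ge c\,d_0SAT^3/(\varepsilon^2\log d_0).$$
Step 2 also applies to $\Pi_{\mathcal O}$, because this class lies in $\Pi_{\rm clk}$ and has a member that agrees with $\pi^\circ$ before time $H$. This proves (c).

**Step 4: Prove the cross term.** Take $\lambda=\varepsilon/(T\rho)$, $\chi=\rho$ and $\omega=200\rho$. If $\lambda>1/40000$, then $T^2/(\varepsilon\rho)\le40000\,T/\rho^2$, and (b) follows from Step 2. So assume $\lambda\le1/40000$. By (9), $\lambda|Z|\le\rho$.

We add a second route to the decision states. It arrives late enough to earn little reward, but early enough to violate the constraint. Put
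$$\Lambda=\log(1/\lambda),\qquad b=\frac1T+\frac1{4\Lambda}\le\frac12,$$
and let $M$ be the least integer with $(1-b)^M\le\lambda$. Then $Mb\le\Lambda+b\le3\Lambda/2$. Since $\Lambda\le\log(T/\varepsilon)$, we have $M\le6\Lambda^2\le S/8$.

The route is a chain of $M$ states. Each advances with probability $1/(Tb)$ and otherwise stays. The last advances to a uniform $y_j$. The duration $G$ of one stage satisfies
$$\mathbb E\gamma^{-G}=\frac1{1-b},\qquad \mathbb E\gamma^{G}=\frac1{1+b/\gamma}=\frac{1-b}{1-b/(4\Lambda\gamma)} .$$
Let $\tau'$ be the total duration. Minimality of $M$, Bernoulli's inequality and $\gamma\ge3/4$ give
$$\mathbb E\gamma^{-\tau'}\le\frac2\lambda,\qquad \mathbb E\gamma^{\tau'}\le\frac{\lambda}{1-Mb/(4\Lambda\gamma)}\le2\lambda.\tag{10}$$

Start at the root or at the head of the chain, each with probability $1/2$. At $y_j$, action 1 leads to $f$ and all other actions lead to $z$. Make $f$ absorbing with reward 1 and cost 1, and set $d=\eta$.

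A trajectory that avoids $f$ passes the rounded test. One that enters $f$ at time $t$ has true cost $T\gamma^t$. On the tree, $T\gamma^{\tau+1}>d$ except with probability at most $\rho$, by (7). On the chain, (10) and Markov's inequality give
$$\mathbb P(T\gamma^{\tau'+1}\le\eta)\le\frac{2\eta}{\lambda T\gamma}\le\rho .$$
Consequently,
$$\mathbb P_\nu(\text{reach }f)-\rho\le q(\nu)\le q^{\rm rnd}(\nu)\le\mathbb P_\nu(\text{reach }f).$$

Now let $\nu\in\Pi_{\rm st}$. No cost is paid before $f$, so the trajectory parameter is constant until then. Given the mixture component, $\phi$ is therefore the same at all times and on both routes. The actions at a leaf are i.i.d. and share the exit probability $\beta$, so $I$ is independent of $\tau$. With $U=\mathbb E\langle u,\phi\rangle$ and $\psi=\mathbb E\gamma^{\tau'+1}\le2\lambda$, we get
$$\mathbb P_\nu(\text{reach }f)=\frac{1+\lambda}2U+\frac\lambda2Z,\qquad J(\nu)=\frac T2\big[\lambda\bar\gamma Z+(\lambda\bar\gamma+\psi)U\big].$$

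Set $\delta=(1+\lambda)/4+3\rho/2$. The policy $\pi^\circ$ has $U=1/2$, so it has rounded margin $\rho$. Every safe $\nu$ satisfies $\frac{1+\lambda}2(U-\frac12)\le3\rho$, and hence $U\le\frac12+6\rho$. If also $i^*\notin\mathcal L(\nu)$, then (9) and $\lambda\bar\gamma+\psi\le3\lambda$ give
$$J(\pi^\circ)-J(\nu)\ge\frac{T\lambda}2\Big(\frac\omega8-18\rho\Big)=\frac72\varepsilon .$$
So success implies $i^*\in\mathcal L(\widehat\nu)$. Since $\lambda\omega^2=40000\,\varepsilon\rho/T$, inequality (8) proves (b). ∎

### E.1 Proof of Lemma 4

For $k=2$, one sample has KL divergence at most $4\omega^2$. Pinsker's inequality gives property 3 for small $c_1$, and the other properties are immediate. Now let $k\ge k_0$ and $L=\lceil\log(200k)\rceil$. In this subsection, hats denote Fourier coefficients.

**Step 1: Match moments on the circle.** Let $t_l=(L-|l|)_+$ for $l\in\mathbb Z$, and take the Jackson kernel
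$$K(\vartheta)=\Big|\sum_lt_le^{\mathrm il\vartheta}\Big|^2\Big/\sum_lt_l^2 .$$
Here $\sum t_l=L^2$ and $\sum t_l^2=L(2L^2+1)/3$. So $K$ is nonnegative, has mean one and degree $2L-2$, has nonnegative Fourier coefficients, and satisfies $K(0)\ge L$. By Parseval's identity and $|\sin\vartheta|\le|1-e^{\mathrm i\vartheta}|$,
$$\frac1{2\pi}\int_0^{2\pi} K(\vartheta)\sin^2\vartheta\,d\vartheta\le\frac{\sum(t_l-t_{l-1})^2}{\sum t_l^2}\le\frac3{L^2}.$$

For $b\in\{0,1\}$, let $\mathsf m_b$ put mass $K(\vartheta)/(4L)$ at each point $\vartheta=2\pi(j+b/2)/(4L)$, $0\le j<4L$. For any $F$ with an absolutely convergent Fourier series,
$$\int F\,d\mathsf m_b=\sum_{r\in\mathbb Z}(-1)^{rb}\,\widehat{KF}(4Lr).\tag{11}$$
Thus both $\mathsf m_b$ are probability measures. Both agree with $K\,d\vartheta/2\pi$ on trigonometric polynomials of degree at most $2L$.

Take $F=|\sin|$. Its coefficient at $l$ is $-2/(\pi(l^2-1))$ for even $l$, and zero for odd $l$. Hence $\widehat{KF}(4Lr)\le0$ for $r\ne0$. The even coefficients of $K$ sum to $(K(0)+K(\pi))/2\ge L/2$, so
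$$\widehat{KF}(\pm4L)\le-\frac L2\cdot\frac2{\pi(6L)^2}=-\frac1{36\pi L}.$$
Put $\xi=L\sin\vartheta$ and $e_b=\mathbb E_{\mathsf m_b}|\xi|$. From (11) we conclude
$$\mathbb E_{\mathsf m_b}\xi^2\le3,\qquad e_1-e_0\ge\frac1{9\pi}\ge\frac1{30}.$$

**Step 2: Define the priors.** Draw $k/2$ independent copies $\xi_j$ under $\mathsf m_b$. Let $M_1$ and $M_2$ be the averages of $|\xi_j|$ and $\xi_j^2$. With $\sigma=100\omega$, index $[k]$ by pairs $(j,\pm)$ and set
$$p(j,\pm)=\frac{(1\pm\sigma\xi_j)^2}{k(1+\sigma^2M_2)} .$$
Let $\mathsf Q_b$ be the law of $p$ conditioned on $|M_1-e_b|\le1/200$ and $M_2\le300$. By Chebyshev's and Markov's inequalities, this event has probability at least $49/50$ when $k_0$ is large.

Let $Y$ contain a larger element of each pair. Expanding the squares gives
$${\rm TV}(p,u)\le\sigma M_1+\sigma^2M_2,\qquad p(Y)-\frac12=\frac{\sigma M_1}{1+\sigma^2M_2}.$$
For small $c_1$, both right-hand sides are within $\sigma/100$ of $\sigma e_b$ under $\mathsf Q_b$. Take $\alpha=\sigma(e_0+1/100)$. Properties 1 and 2 follow from $e_1\le\sqrt3$ and $\frac1{30}-\frac2{100}\ge\frac1{100}$.

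**Step 3: Compare the samples.** First remove the conditioning. Given the $\xi_j$, observe independent Poisson counts with means $s(1\pm\sigma\xi_j)^2$, where $s=1/(6\sigma^2L)$. Let $f_\vartheta$ be the joint mass function of one pair of counts. Each of its entries is entire and $2\pi$-periodic in $\vartheta$.

For complex $z$,
$$\sum_{n\ge0}\big|e^{-sz^2}(sz^2)^n/n!\big|=e^{2s({\rm Im}\,z)^2}.$$
On the lines ${\rm Im}\,\vartheta=\pm1$, it follows that $\|f_\vartheta\|_1\le\exp(4s\sigma^2L^2\sinh^21)\le e^L$. Shifting the contour of integration gives $\|\widehat f(l)\|_1\le e^{L-|l|}$.

The frequencies $|l|\le2L$ integrate equally under $\mathsf m_0$ and $\mathsf m_1$. So the two mixtures for one pair are within total variation
$$\sum_{|l|>2L}e^{L-|l|}\le2e^{-L}\le\frac1{100k}.$$
For all $k/2$ independent pairs, the distance is at most $1/200$.

Let $1\le n\le sk/200$. Given the $\xi_j$, the total count is Poisson with mean at least $sk$. By Chebyshev's inequality, it is below $n$ with probability at most $1/100$. Otherwise, the first $n$ observations in a uniformly random order are i.i.d. from $p$.

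Restoring the conditioning, the distance in property 3 is at most $\frac1{200}+\frac2{100}+\frac2{50}<\frac1{10}$. Finally, $sk/200\ge c_1k/(\omega^2\log k)$ for small $c_1$. ∎

### E.2 Proof of Lemma 5

Let $n=\lfloor c_1k/(\omega^2\log k)\rfloor$. Give each row $i$ an infinite tape of samples from $p_i$. A query to that row reads the next tape entry with probability $\beta\lambda$, independently of the past. All other answers have laws that do not depend on the $p_i$. Let $N_i$ be the number of entries read from tape $i$.

Let $\mathbb P_i$ be the law of the experiment given $i^*=i$. Let $\mathbb P_0$ be its law when all rows are drawn from $\mathsf Q_0$, with the procedure stopped after $D$ queries if necessary. Then $\sum_i\mathbb E_0N_i\le\beta\lambda D$.

Let $E_i$ be the event that $i$ is listed or $N_i>n$. To decide $E_i$, run the procedure until it halts or requests entry $n+1$ of tape $i$. This uses only the first $n$ entries of that tape, together with independent randomness having the same law under $\mathbb P_0$ and $\mathbb P_i$. Lemma 4 therefore gives $\mathbb P_i(E_i)\le\mathbb P_0(E_i)+1/10$.

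Averaging over $i$ and applying Markov's inequality,
$$\frac23\le\frac{400}N+\frac{\beta\lambda D}{N(n+1)}+\frac1{10}.$$
Hence $D\ge N(n+1)/(3\beta\lambda)$. Substituting $N\ge SA/16$ and $\beta\le8\log(1/\chi)/T$ gives (8). ∎
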